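# A Real-Variable Proof of Injectivity in STFT Phase Retrieval with Super-Exponentially Decaying Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan and Okoudjou state that, if the Fourier transform of the window decays super-exponentially, then spectrogram samples on an explicit discrete set determine every signal in $L^2(\mathbb R)$ up to a global phase. We show that this statement is false for every admissible choice of its parameters. We then prove it, with larger sampling constants, under one further hypothesis: decay in time, either of the window or of the signals. The sampling step rests on Rolle's theorem and the inequality $y^N\le N!\,e^y$, and needs no growth theory of entire functions.

## 1 Introduction

In phase retrieval one tries to reconstruct a function from the moduli of linear measurements, as in diffraction imaging and audio processing. Here the measurements are samples of the short-time Fourier transform (STFT)

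$$V_gf(x,\omega)=\int_{\mathbb R}f(t)\overline{g(t-x)}e^{-2\pi i\omega t}\,dt,\qquad f,g\in L^2(\mathbb R).$$

The question is for which windows $g$ and sets $\Lambda\subset\mathbb R^2$ the values of the spectrogram $|V_gf|$ on $\Lambda$ determine $f$ up to a unimodular constant.

Grohs and Liehr proved that a lattice never suffices [5], while a sufficiently dense square-root lattice does for a class of entire windows containing the Gaussians [6]. For a Gaussian times a polynomial, even uniformly discrete sets are now known to work [2].

Guan and Okoudjou [8, Theorem 1] consider all windows satisfying

$$|\hat g(\xi)|\le Ce^{-a|\xi|^m}\tag{1}$$

with $m>1$ and $a>1$. They assert uniqueness in $L^2(\mathbb R)$ from samples with time coordinates $\pm\tau_1n^{(m-1)/m}$ and frequency coordinates $\pm\tau_2n^{1/m}$. Their conditions on $\tau_1,\tau_2>0$ simplify to

$$\tau_1<e^{-(m-1)/m}\,\frac{(am)^{1/m}}{2\pi},\qquad \tau_2<(ame)^{-1/m}.\tag{2}$$

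Their displayed sampling set uses one index for both coordinates, but their proof uses the Cartesian product. We work with the product, since the one-index version fails even for the Gaussian (Proposition 2(iii)).

**Under either reading, the theorem of [8] is false, so it cannot be proved as stated.** Condition (1) admits band-limited windows, and for these even the full spectrogram does not determine the signal (Proposition 2(i)). Restricting to windows whose full spectrogram does determine the signal is not enough either (Proposition 2(ii)). The argument in [8] relies on decay of $g$ in time, which does not follow from (1). Our main result supplies that hypothesis, and allows it to be placed on the signals instead.

**Theorem 1.** *Let $m,p>1$ and $a,b>0$, and let $0\ne g\in L^2(\mathbb R)$ satisfy (1). Suppose that*

$$0<\tau_1<\frac{(am)^{1/m}}{2\pi},\qquad 0<\tau_2<\frac{(bp)^{1/p}}{2\pi},\tag{3}$$

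*and put $\Lambda=X\times\Omega$, where*

$$X=\{\pm\tau_1n^{1-1/m}:n\ge1\},\qquad \Omega=\{\pm\tau_2n^{1-1/p}:n\ge1\}.$$

*Let $f,h\in L^2(\mathbb R)$, and assume that one of the following holds for some $C'>0$:*

- **(A)** $|g(t)|\le C'e^{-b|t|^p}$, *with no condition on $f$ and $h$;*
- **(B)** $|f(t)|+|h(t)|\le C'e^{-b|t|^p}$, *with no further condition on $g$.*

*Then $|V_gf|=|V_gh|$ on $\Lambda$ if and only if $f=e^{i\alpha}h$ for some $\alpha\in[0,2\pi)$.*

To recover the sampling sets of [8], take

$$p=\frac m{m-1},\qquad b=b_*:=\frac{(2\pi)^p}{p}\,(ame)^{-1/(m-1)}.\tag{4}$$

Then $1-1/p=1/m$. The bound on $\tau_2$ in (3) equals the one in (2), and it increases when $b>b_*$. The bound on $\tau_1$ in (3) exceeds the one in (2) by the factor $e^{(m-1)/m}$. This gives the following special case.

**Corollary 1.** *Let $0\neq g\in L^2(\mathbb R)$ satisfy (1), let $\tau_1,\tau_2>0$ satisfy (2), and let $p,b_*$ be as in (4). Let $f,h\in L^2(\mathbb R)$, and suppose that either $g$, or both $f$ and $h$, are bounded by a multiple of $e^{-b_*|t|^p}$. If $|V_gf|=|V_gh|$ at all points $(\pm\tau_1n^{(m-1)/m},\pm\tau_2k^{1/m})$ with $n,k\ge1$, then $f=e^{i\alpha}h$ for some real $\alpha$.*

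**Remark 1.** For every $m>1$ and $p=m/(m-1)$, there are nonzero windows satisfying (1) and (A) with suitable $a,b>0$ [4, Chapter IV, §8]. For $m=p=2$, case (A) contains the one-dimensional case of [6, Theorem 1.1]. The windows there are entire with $|g(x+iy)|\lesssim e^{-bx^2+\beta y^2}$, so a contour shift gives (1) with $a=\pi^2/\beta$. Both bounds in (3) are then $\sqrt e$ times those of [6].

We keep the outline of [6, 8]: extend the equality of spectrograms one variable at a time, then deconvolve. The simplification is in the extension step. Both papers continue the squared spectrogram to complex arguments, estimate its growth, and count zeros by Jensen's formula. The argument in [8] also uses Stirling's formula, the coefficient formulas for order and type, the Phragmén–Lindelöf principle and Hartogs' theorem. Here one estimate on the real line, Proposition 1, replaces all of these.

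Limiting real zeros by bounds on derivatives is a classical idea in the theory of quasi-analytic classes; see Hirschman [9]. Ramos and Sousa [11] combine Rolle's theorem with Fourier moments for zeros at $\pm n^\alpha$, and then conclude by the theory of entire functions.

Section 2 collects three standard facts, with proofs. Section 3 contains the sampling estimate (Proposition 1), the counterexamples (Proposition 2) and the proof of Theorem 1, which does not depend on the counterexamples.

## 2 Preliminary

We write $\mathcal Fu(\xi)=\hat u(\xi)=\int u(t)e^{-2\pi it\xi}\,dt$ and $T_xu(t)=u(t-x)$. The definition of the STFT and Plancherel's theorem give

$$V_gf(x,\omega)=\mathcal F\big(f\,\overline{T_xg}\big)(\omega)=\mathcal F\big(\overline{\hat g}\;T_{-\omega}\hat f\big)(-x).\tag{5}$$

In particular, $|V_gf(x,\omega)|=|V_{\hat g}\hat f(\omega,-x)|$.

### 2.1 Interpolation and Decay

The first fact is the classical remainder estimate for polynomial interpolation.

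**Theorem A.** *If a real-valued $\Phi\in C^k(\mathbb R)$ vanishes at distinct points $x_1,\dots,x_k$, then*

$$|\Phi(x)|\le\frac{\sup|\Phi^{(k)}|}{k!}\prod_{j=1}^k|x-x_j|\qquad(x\in\mathbb R).$$

*Proof.* Let $P(t)=\prod_j(t-x_j)$. We may assume $P(x)\ne0$. The function $t\mapsto\Phi(t)-\Phi(x)P(t)/P(x)$ has $k+1$ distinct zeros. By Rolle's theorem, its $k$-th derivative $\Phi^{(k)}(t)-k!\,\Phi(x)/P(x)$ vanishes somewhere. ∎

**Lemma 1.** *Let $\varphi$ be measurable with $|\varphi(t)|\le Ce^{-a|t|^m}$, where $a>0$ and $m>1$. Let $u=w\,T_x\varphi$, where $x\in\mathbb R$ and $w$ belongs to $L^2(\mathbb R)$ or $L^\infty(\mathbb R)$. Then $\int|u(t)|e^{c|t|^m}dt<\infty$ for $0<c<a$, and $\hat u$ is real analytic.*

*Proof.* Since $|t-x|^m/|t|^m\to1$ as $|t|\to\infty$, the function $e^{c|t|^m}T_x\varphi$ lies in $L^1\cap L^2$. Hölder's inequality gives the first claim. It follows that $\int|u(t)|e^{2\pi|t\xi|}dt<\infty$ for every $\xi$. We may therefore integrate the series of $e^{-2\pi it\xi}$ term by term, which writes $\hat u$ as an everywhere convergent power series. ∎

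The only property of real analytic functions we need is that a nonzero one has isolated zeros.

### 2.2 Uniqueness From the Full Spectrogram

For $s\in\mathbb R$ and $f\in L^2(\mathbb R)$, put $f_s=f\,\overline{T_sf}\in L^1(\mathbb R)$. The next lemma is the usual ambiguity-function argument, arranged as in [6, proof of Theorem 1.1]. Using analyticity on the side of the signal is familiar from the compactly supported case; compare [7].

**Lemma 2.** *Let $f,h\in L^2(\mathbb R)$ and $g\in L^2(\mathbb R)\cap L^\infty(\mathbb R)$ satisfy $|V_gf|=|V_gh|$ on $\mathbb R^2$. Suppose that, for every $s$, we have $g_s\ne0$ in $L^1(\mathbb R)$, and at least one of $\mathcal F(g_s)$ and $\mathcal F(f_s-h_s)$ is real analytic. Then $f=e^{i\alpha}h$ for some real $\alpha$.*

*Proof.* For $u\in L^1\cap L^2$, the function $s\mapsto\int u(t)\overline{u(t-s)}\,dt$ is continuous and integrable, with Fourier transform $|\hat u|^2$. Applying this to $f\overline{T_xg}$ and $h\overline{T_xg}$ gives

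$$\int_{\mathbb R}(f_s-h_s)(t)\,\overline{g_s(t-x)}\,dt=0\qquad\text{for all }x,s\in\mathbb R.$$

Taking the Fourier transform in $x$, we obtain

$$\mathcal F(f_s-h_s)\;\overline{\mathcal F(g_s)}=0.$$

Both transforms are continuous, and $\mathcal F(g_s)\not\equiv0$. If also $\mathcal F(f_s-h_s)\not\equiv0$, then the analytic one has isolated zeros and the other is nonzero on an interval, so the product cannot vanish identically. Hence $f_s=h_s$ almost everywhere, for every $s$.

Taking $s=0$ gives $|f|=|h|$, which settles the case $f=0$. By Fubini's theorem, $f(t)\overline{f(y)}=h(t)\overline{h(y)}$ for almost every $(t,y)$. If $f\neq0$, choose $y$ with $|f(y)|=|h(y)|\ne0$ for which this holds for almost every $t$, and divide by $\overline{f(y)}$. ∎

## 3 Main Result

The following one-variable statement will be applied once in time and once in frequency.

**Proposition 1.** *Let $m>1$, $c>0$ and $0<2\pi\tau<(cm)^{1/m}$, and put $\lambda_n=\tau n^{1-1/m}$. Let $u,v$ be measurable functions with*

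$$M:=\int_{\mathbb R}\big(|u(t)|+|v(t)|\big)e^{c|t|^m}dt<\infty.$$

*If $|\hat u|=|\hat v|$ at $\pm\lambda_n$ for all $n\ge1$, then $|\hat u|=|\hat v|$ on $\mathbb R$.*

*Proof.* The function

$$\Phi(x)=|\hat u(x)|^2-|\hat v(x)|^2=\iint\Big(u(s)\overline{u(t)}-v(s)\overline{v(t)}\Big)e^{-2\pi ix(s-t)}\,ds\,dt$$

is real-valued and vanishes at every $\pm\lambda_n$. Put $r=|s-t|/2$, so that $2r^m\le|s|^m+|t|^m$ by convexity. Take $y=cmr^m$ in $y^N\le N!\,e^y$ and raise both sides to the power $2/m$:

$$(cm)^{2N/m}\,r^{2N}\le(N!)^{2/m}e^{2cr^m}\le(N!)^{2/m}e^{c|s|^m}e^{c|t|^m}.$$

We may thus differentiate under the integral any number of times. Taking $2N$ derivatives produces a factor of modulus $(4\pi r)^{2N}$, so

$$\sup|\Phi^{(2N)}|\le M^2\left(\frac{4\pi}{(cm)^{1/m}}\right)^{2N}(N!)^{2/m}.\tag{6}$$

Fix $x\in\mathbb R$. For all but finitely many $n$ we have $|x^2-\lambda_n^2|\le\lambda_n^2$. Hence there is a constant $K$, independent of $N$, such that

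$$\prod_{n=1}^N|x^2-\lambda_n^2|\le K\prod_{n=1}^N\lambda_n^2=K\tau^{2N}(N!)^{2-2/m}.\tag{7}$$

Let $\theta=2\pi\tau(cm)^{-1/m}<1$. Theorem A at the points $\pm\lambda_1,\dots,\pm\lambda_N$, together with (6) and (7), gives

$$|\Phi(x)|\le KM^2\,\theta^{2N}\,\frac{4^N(N!)^2}{(2N)!}\le KM^2(2N+1)\,\theta^{2N}.$$

The last step uses $4^N=\sum_j\binom{2N}j\le(2N+1)\binom{2N}N$. Letting $N\to\infty$ yields $\Phi(x)=0$. ∎

We next show why the statement in [8] has to be changed. Part (i) below is the well-known disconnected-support ambiguity (see [1] and [3, §1.2]), placed on the Fourier side. Part (iii) is an instance of the known failure of uniqueness on two lines meeting at a rational multiple of $\pi$; compare [10].

**Proposition 2.** *Let $m>1$ and $a>0$.*

*(i) There are a nonzero window $g$ satisfying (1) and linearly independent $f,h\in L^2(\mathbb R)$ such that $|V_gf|=|V_gh|$ on all of $\mathbb R^2$.*

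*(ii) Let $\Omega\subset\mathbb R$ have finitely many points in each bounded interval. There is a window $g$ satisfying (1) whose full spectrogram determines every signal in $L^2(\mathbb R)$ up to a global phase, although $V_gu=0$ on $\mathbb R\times\Omega$ for some nonzero $u\in L^2(\mathbb R)$.*

*(iii) For $g(t)=e^{-\pi t^2}$, there are linearly independent $f,h\in L^2(\mathbb R)$ such that $|V_gf(x,\omega)|=|V_gh(x,\omega)|$ whenever $|x|=|\omega|$. These two lines contain the one-index set $\{(\pm\tau\sqrt n,\pm\tau\sqrt n)\}$, which corresponds to $m=2$, $a=\pi$ and $\tau_1=\tau_2=\tau$.*

*Proof.* (i) Let $\hat g=\mathbf 1_{[0,1]}$, so that (1) holds with $C=e^a$. Let $\hat u=\mathbf 1_{[0,1]}$ and $\hat v=\mathbf 1_{[3,4]}$. By (5), $V_gu(x,\omega)=0$ unless $|\omega|<1$, and $V_gv(x,\omega)=0$ unless $|\omega-3|<1$. At each point one of the two transforms vanishes, so $f=u+v$ and $h=u-v$ have the same spectrogram.

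(ii) Enumerate the rationals as $q_1,q_2,\dots$. Since $\Omega$ is locally finite, we can choose an open interval $I_j\ni q_j$ so short that $(I_j+\Omega)\cap[0,1]$ has measure at most $2^{-j-1}$. Then $S=\bigcup_jI_j$ is open and dense, and $E=[0,1]\setminus(S+\Omega)$ has measure at least $1/2$. Define

$$\hat g(\xi)=e^{-a|\xi|^m}\mathbf 1_S(\xi),\qquad \hat u=\mathbf 1_E.$$

For $\omega\in\Omega$ we have $\overline{\hat g}\,T_{-\omega}\hat u=0$, so $V_gu=0$ on $\mathbb R\times\Omega$ by (5).

On the other hand, $(\hat g)_s$ is positive on the nonempty open set $S\cap(S+s)$, and its Fourier transform is real analytic by Lemma 1. If $|V_gf|=|V_gh|$ on $\mathbb R^2$, then Lemma 2 applies to $\hat f,\hat h$ with window $\hat g$, and gives $f=e^{i\alpha}h$.

(iii) Put $z=x-i\omega$, so that $g(t)g(t-x)e^{-2\pi i\omega t}=e^{-\pi x^2}e^{-2\pi t^2+2\pi tz}$. Differentiating

$$\int_{\mathbb R} e^{-2\pi t^2+2\pi tz}\,dt=2^{-1/2}e^{\pi z^2/2}$$

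twice in $z$ shows that $v(t)=(4t^2-1/\pi)g(t)$ satisfies $V_gv=z^2V_gg$. If $|x|=|\omega|$, then $z^2$ is purely imaginary, so $|1+z^2|=|1-z^2|$. Take $f=g+v$ and $h=g-v$. ∎

The theorem now follows from Proposition 1 and the two lemmas.

*Proof of Theorem 1.* If $f=e^{i\alpha}h$, the spectrograms agree by linearity. Conversely, suppose that they agree on $X\times\Omega$. By (3), we can choose $c_1\in(0,a)$ and $c_2\in(0,b)$ with

$$2\pi\tau_1<(c_1m)^{1/m},\qquad 2\pi\tau_2<(c_2p)^{1/p}.$$

*Time.* Fix $\omega\in\Omega$, and let $u=\overline{\hat g}\,T_{-\omega}\hat f$ and $v=\overline{\hat g}\,T_{-\omega}\hat h$. By (1) and Lemma 1, both are integrable against $e^{c_1|\xi|^m}$. By (5), $|\hat u|=|\hat v|$ on $-X=X$. Proposition 1 therefore gives $|V_gf|=|V_gh|$ on $\mathbb R\times\Omega$.

*Frequency.* Fix $x\in\mathbb R$, and let $u=f\,\overline{T_xg}$ and $v=h\,\overline{T_xg}$. Under either (A) or (B), Lemma 1 shows that both are integrable against $e^{c_2|t|^p}$. By (5) and the previous step, $|\hat u|=|\hat v|$ on $\Omega$. Proposition 1, now with exponent $p$, gives $|V_gf|=|V_gh|$ on $\mathbb R^2$.

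*Phase.* By (1), Fourier inversion and Lemma 1 with $w=1$, the window $g$ is bounded and real analytic. Since $g\neq0$, its zeros are isolated, so $g_s\ne0$ for every $s$. Lemma 1 also shows that $\mathcal F(g_s)$ is real analytic under (A), and that $\mathcal F(f_s-h_s)$ is real analytic under (B). Lemma 2 gives $f=e^{i\alpha}h$. ∎

**Remark 2.** The window in Proposition 2(i) locates the errors in [8]. It is entire of exponential type, with $|g(t)|=|\sin(\pi t)/(\pi t)|$ on $\mathbb R$. This contradicts [8, Corollary 1], from which the decay in time is drawn. Moreover $V_gg(0,\omega)=\max(1-|\omega|,0)$, which contradicts the analyticity in frequency claimed in [8, Lemma 4]. Proposition 2(i) itself contradicts [8, Lemma 3]. What does hold under (1) alone is the time step above: for any real $\omega$, the samples on $X\times\{\omega\}$ determine the spectrogram on $\mathbb R\times\{\omega\}$.

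**Remark 3.** We do not claim that the constants in (3) are optimal. In Corollary 1, the alternative on the signals is available for every nonzero window satisfying (1). The alternative on the window covers the Gaussian $\hat g(\xi)=e^{-a\xi^2}$, whose rate in time is $\pi^2/a=e\,b_*$. However, the uncertainty principle limits $b$ in terms of $a$, so the rate $b_*$ need not be attainable by a window for every $m$. If a window satisfies (A) with $p=m/(m-1)$ only for rates $b<b_*$, then Theorem 1 gives uniqueness on all of $L^2(\mathbb R)$ for $\tau_2$ in the range (3). Whether the larger range for $\tau_2$ in (2) remains valid for such windows is not decided here.
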